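# Random Restarts Can Need Exponentially Many Draws to Recover the Prior-Robust Range of a Topic Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ke, Montiel Olea and Nesbit measure the prior sensitivity of a topic model by the range of a functional over all Non-negative Matrix Factorizations (NMF) of the term-document frequency matrix. They compute this range by restarting the Lee–Seung algorithm, using a number of draws that does not depend on the number of terms $V$ or documents $D$. This paper shows that recovering the endpoints can take $\exp(\Omega(\min\{V,D\}))$ draws. The example has two topics, and the functional is the difference in the Herfindahl index between two groups of documents. Its true range is $[-1/2,1/2]$, the widest possible. Yet when starts are normalized i.i.d. variables satisfying a moment condition, every iterate stays near zero, except with exponentially small probability. For uniform or Dirichlet starts and comparable $V$ and $D$, the exponent has the right order. For any number of topics, the lower bound also holds on an open set of weak-signal corpora, for sufficiently long runs whose starting topics are dispersed enough.

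Keywords: Text as Data, Non-negative Matrix Factorization, Multiplicative Updates, Implicit Bias, Robust Bayes, Set-Identification.

# 1 INTRODUCTION

Topic models turn documents into variables that economists can put in a regression. The likelihood of such a model does not identify its parameters, so the regression can depend on the prior. Ke, Montiel Olea and Nesbit (henceforth KMN) propose to report the range of the coefficient of interest over all NMFs of the data.

Their algorithm runs the multiplicative updates of Lee and Seung (2001) from $M$ random starts and records the smallest and largest coefficient. For a scalar functional, $M=(2/\epsilon)\log(2/\delta)$ draws ensure, with confidence $1-\delta$, that a further draw leaves the reported interval with probability at most $\epsilon$. This guarantee is relative to the distribution that the restarts generate. Robustness to the prior, however, concerns the endpoints of the true range. Can the guarantee be strengthened to cover them, perhaps with polynomially many draws?[1]

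The first result is that it cannot. I give a two-topic corpus in which each term occurs once or twice in each document. The functional is KMN's transparency coefficient without controls, and its true range is $[-1/2,1/2]$. Under the usual random starts, the reported interval shrinks to $\{0\}$ unless $M$ is exponential in $\min\{V,D\}$. This holds for every stopping rule. A researcher would report a prior-robust null effect from data that are compatible with the largest possible effect of either sign.

The second result shows that the problem is not confined to two topics or to one matrix. For every number of topics, a similar bound holds for long runs on an open set of nearly uniform frequency matrices. It therefore survives sampling error. This result needs a condition on the starts, which holds for draws from the Latent Dirichlet Allocation (LDA) prior when the topic hyperparameter is small enough.

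It is well known that the output of NMF depends on its start (Langville et al., 2014), and Laursen and Hobolth (2022) give a sampler that moves within the solution set. Jin et al. (2016) show that EM for Gaussian mixtures can need exponentially many restarts to find an optimum. The present bounds concern which optima are found.

The closest theory is on implicit bias. Gradient flows for matrix factorization preserve a balance between the factors (Du, Hu and Lee, 2018; Min et al., 2021), and Marcotte, Gribonval and Peyré (2024) find the corresponding laws for a mirror flow for NMF. Hajjar and Chizat (2023) show that infinitely wide networks inherit symmetries of their data. I borrow both ideas, balance and symmetry. The additional work is to control the discrete Lee–Seung iteration for unlimited time, including its passage near a saddle, with exponentially small failure probability. I know of no earlier lower bound on the restarts needed to cover the set of NMFs.

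Section 2 describes the model and the algorithm. Sections 3 and 4 state the two results, and Section 5 concludes. All proofs are in the Supplementary Material.

NOTATION: Products and ratios of vectors are entrywise, and $z\cdot z'$ is the inner product. For a positive vector, $[z]=z/\sum_k z_k$. The letters $c,C$ without a topic subscript are positive constants that may change between lines. The relation $x\lesssim y$ means $x\le Cy$.

[1] I refer to Algorithms 1 and 2 of KMN's working paper. The published version (2024) frames the task as optimization over factorizations. The lower bounds here apply only when factorizations are generated by restarts.

# 2 STATISTICAL MODEL AND ALGORITHM

There are $V$ terms, $K$ topics and $D$ documents of equal length. The model writes the term-document probabilities as $B\Theta$, where $B$ is $V\times K$, $\Theta$ is $K\times D$, and both are column stochastic. Let $\widehat P$ be the observed frequency matrix. The set $\mathrm{NMF}(\widehat P)$ consists of the column stochastic pairs that minimize the Kullback–Leibler divergence from $\widehat P$ to $B\Theta$.

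Let $D$ be even. Half of the documents have type $s_d=+1$ (after a policy change) and half have type $s_d=-1$. The Herfindahl index of document $d$ is $H_d=\sum_k\Theta_{kd}^2$. Regressing it on a constant and the policy dummy gives the coefficient

$$\lambda(B,\Theta)=\frac2D\sum_d s_dH_d .$$

Since $1/K\le H_d\le1$, we always have $|\lambda|\le1-1/K$. The *true range* is the smallest interval containing the values of $\lambda$ on $\mathrm{NMF}(\widehat P)$.

One iteration of KMN's Algorithm 1 consists of two half-steps, taken in this order:

$$\Theta_{kd}\leftarrow\Theta_{kd}\frac{\sum_tB_{tk}\widehat P_{td}/(B\Theta)_{td}}{\sum_tB_{tk}},\qquad 
B_{tk}\leftarrow B_{tk}\frac{\sum_d\Theta_{kd}\widehat P_{td}/(B\Theta)_{td}}{\sum_d\Theta_{kd}}. \tag{1}$$

On stopping, the columns of $B$ are scaled to sum to one and the rows of $\Theta$ are scaled inversely. Let $\lambda^n$ be the coefficient obtained by stopping after $n\ge1$ iterations. Their Algorithm 2 reports the smallest and largest coefficient from $M$ independent runs.

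KMN leave the starting distribution unspecified. I use the following class.

**Assumption 1.** *The start is obtained by normalizing the columns of two independent matrices, each with i.i.d. positive entries. The two entry laws may differ but do not depend on $V$ or $D$. Each satisfies $E[e^{\tau\xi}+\xi^{-\tau}]<\infty$ for some $\tau>0$.*

Uniform, half-normal and gamma entries all qualify. Gamma entries give symmetric Dirichlet columns, that is, a draw from the LDA prior.

# 3 AN EXPONENTIAL LOWER BOUND

Let $V$ be even, and give half of the terms type $u_t=+1$ and half type $u_t=-1$. Term $t$ occurs twice in document $d$ if $u_t=s_d$, and once otherwise. Thus

$$\widehat P_{td}=\frac{1+\sigma u_ts_d}{V},\qquad\sigma=\frac13. \tag{2}$$

**Theorem 1.** *Let $K=2$, let $\widehat P$ be given by (2), and suppose Assumption 1 holds. For every $\epsilon\in(0,1/4)$ there are $c,C>0$, depending only on $\epsilon$ and the entry laws, such that the following hold for all even $V,D$.*

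*(i) The true range is $[-1/2,1/2]$.*

*(ii) A single run satisfies*
$$\Pr\Big(\sup_{n\ge1}|\lambda^n|>\epsilon\Big)\le Ce^{-c\min\{V,D\}}.$$
*Hence, under any stopping rule, the interval from $M$ runs lies in $[-\epsilon,\epsilon]$ with probability at least $1-CMe^{-c\min\{V,D\}}$.*

*(iii) Suppose the supports of both entry laws contain an interval $(0,\tau)$. Then $M\ge e^{C(V+D)}$ runs recover both endpoints within $\epsilon$, with probability at least $0.9$.*

*Proof.* See Section A.2. □

For uniform or Dirichlet starts, with $V/D$ bounded above and below, the number of draws needed is therefore $\exp(\Theta(V+D))$. Part (iii) simply waits for a start that is already close to the answer. Up to the constant in the exponent, restarts do no better than this blind guessing. Discarding runs that fail to converge cannot help, since that only shrinks the interval.

The mechanism is symmetry. The corpus is unchanged if the types of all terms and documents are reversed. A large random start is almost unchanged, as an empirical distribution, if the two topic labels are swapped as well. A factorization with this symmetry has $\lambda=0$.

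The law of large numbers preserves the symmetry for any fixed number of iterations, but that is not enough. The run first approaches a saddle at which the fitted matrix has rank one. It leaves only because small fluctuations in the start are amplified. The main step of the proof shows that the asymmetry grows by at most a constant factor during this passage, however long it takes.

# 4 MORE TOPICS AND SAMPLING ERROR

The second result rests on a different mechanism. Let $a^0$ and $\theta^0$ be independent random probability vectors, obtained by normalizing $K$ draws from the entry laws of $B$ and $\Theta$ respectively. Define

$$\theta^{n+1}=E_a\,[a^n\theta^n],\qquad a^{n+1}=E_\theta\,[a^n\theta^{n+1}], \tag{3}$$

where the brackets normalize and each expectation integrates out one vector. This is iteration (1) for an infinite corpus of identical documents. Call the start *term-dominant* if $E\|a^n-Ea^n\|^2$ does not tend to zero. The condition involves only $K$ and the two entry laws.

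**Theorem 2.** *Fix $K\ge2$ and a term-dominant start satisfying Assumption 1. There are $c,C>0$ such that, for all $V\ge K$, even $D\ge K$ and $\epsilon\in(0,1/4)$, there exist $\delta>0$ and $n_0$ with the following properties.*

*(i) For every $\widehat P$ with $\max_{t,d}|V\widehat P_{td}-1|<\delta$,*
$$\Pr\Big(\sup_{n\ge n_0}|\lambda^n|>\epsilon\Big)\le Ce^{-c\min\{V,D\}}.$$

*(ii) This set of matrices contains a rank $K$ matrix $P_0=B_0\Theta_0$ with positive factors such that, for all $\widehat P$ near $P_0$, the true range contains $[-(1-1/K)+\epsilon,\ 1-1/K-\epsilon]$.*

*A draw from the LDA prior, with hyperparameter $\alpha$ for compositions and $\eta$ for topics, is term-dominant if $\eta$ is small enough given $(K,\alpha)$, or if $\alpha$ is large enough given $(K,\eta)$.*

*Proof.* See Section A.3. □

Suppose documents are sampled from $P_0$ and their length grows, as in KMN's asymptotics. Then both conclusions apply with probability tending to one.

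The intuition is that, when documents look alike, a good fit requires either similar topics or similar compositions. A term-dominant start selects similar compositions in the early iterations. The topics can change a great deal afterwards, but the proof shows that this choice is never reversed.

# 5 CONCLUSION

Restarts can concentrate on a very small part of the identified set. A wide interval from exact solutions remains valid evidence of prior sensitivity, but a narrow one does not establish robustness. Any method that recovers the endpoints in general with polynomially many runs must depart from the scheme studied here. It could, for example, optimize the functional directly or move within the solution set.

The results have three limits. The constants are not explicit, so they give no numerical verdict on KMN's application. The radius $\delta$ and the time $n_0$ in Theorem 2 depend on $V$ and $D$, whereas the signal in Theorem 1 is fixed. Finally, for $K\ge3$ I have not shown that uniform entries give a term-dominant start.

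# A Supplementary Material

## A.1 Preliminaries

Put $p_t=D^{-1}\sum_d\widehat P_{td}$ and $F_{td}=\widehat P_{td}/p_t$. Let $E_t$ average over terms with weights $p$, let $E_d$ average uniformly over documents, and let $E$ do both. Then $E_tF=E_dF=1$. Define

$$A_{tk}=B_{tk}/p_t,\quad b_k=E_tA_{tk},\quad c_k=E_d\Theta_{kd},\quad \pi_k=b_kc_k,\quad\phi_{tk}=A_{tk}/b_k,\quad\psi_{dk}=\Theta_{kd}/c_k,$$

$$Q=A\Theta=\sum_k\pi_k\phi_k\psi_k,\qquad R=F/Q-1,\qquad g_k=E_t(R\phi_k),\qquad h_k=E_d(R\psi_k).$$

The half-steps in (1) multiply $\Theta$ by $1+g$ and $A$ by $1+h$. The output compositions are $\pi\psi_d$.

The loss is $f=E\{F\log(F/Q)-F+Q\}$. A $\Theta$-step gives $Q'/Q=\sum_k\rho_k(1+g_k)$, where $\rho=[\pi\phi\psi]$. Jensen's inequality yields the Lee–Seung descent bound

$$f-f'\ge\sum_k\pi_kE_d\big\{\psi_k\big((1+g_k)\log(1+g_k)-g_k\big)\big\}. \tag{4}$$

The same holds for a $B$-step, with $(\phi,h)$ in place of $(\psi,g)$.

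Let $\theta_d$ be the value of $\pi\psi_d$ just after a $\Theta$-step, and $a_t$ the value of $\pi\phi_t$ just after a $B$-step. They equal $E_t(F\rho)$ and $E_d(F\rho)$, with $\rho$ evaluated before the step, so both are probability vectors. Writing bars for means, (1) becomes

$$\theta'=E_t\big(F\,[a\theta/\bar\theta]\big),\qquad a'=E_d\big(F\,[\theta'a/\bar a]\big). \tag{5}$$

In the first iteration the divisors $\bar\theta,\bar a$ are omitted. There $a_t$ is the normalized row of the starting $B$, and $\theta_d$ is the starting column of $\Theta$.

To compare different dimensions, let a *population* be a function from $\{\pm1\}\times(0,1)^2$, with uniform measure, to the open simplex, whose logarithms are integrable. The first coordinate is the type. A *state* is a pair of populations. Unless otherwise stated, convergence refers to the distance $E\max_k|\log z_k-\log z_k'|$.

Recursion (5) makes sense for states when $F=1+\sigma us$ or $F\equiv1$. It depends only on the law of each population on each type. The *infinite start* has, on both types, the laws of $a^0$ and $\theta^0$ from Section 4. We take it not to depend on the last coordinate, which is reserved for couplings.

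**Lemma 3.** *For these two choices of $F$, the half-steps and the loss are continuous in the state. For every $\delta>0$, with probability at least $1-Ce^{-c\min\{V,D\}}$, the random start has a representation within $\delta$ of the infinite start.*

*Proof.* Along a convergent sequence of states, the means converge to positive vectors. The integrands in (5) are bounded, so $\theta'$ converges in probability. Also
$$1\ge\theta'_k\ge(\min F)(\min_j\bar\theta_j)\,\bar a_k\,\theta_k .$$
Hence the logarithms are uniformly integrable and converge in $L^1$. The other half-step and the first iteration are treated in the same way. The loss is continuous because the change in $\log Q$ is at most the largest change in $\log(\pi_k\phi_k\psi_k)$.

By Cramér's bound, the column sums of the raw matrix for $B$ have ratios close to one, outside an event of probability $Ce^{-cV}$. Up to this uniformly small correction, the vectors $\log a_t$ are i.i.d. and have an exponential moment. Choose a ball outside which their norm has a small integral, and partition it into finitely many small cells. Hoeffding's inequality controls the cell frequencies, and Cramér's bound controls the empirical integral outside the ball. Matching mass within cells gives the required coupling. Do this for each type, and likewise for documents. When $F\equiv1$, types can be ignored. □

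## A.2 Proof of Theorem 1

Represent $(z_1,z_2)$ by $z_1-z_2\in(-1,1)$. The normalized product becomes
$$x\oplus y=\frac{x+y}{1+xy}=\tanh(\operatorname{artanh}x+\operatorname{artanh}y),\qquad x\ominus y=x\oplus(-y).$$
Convergence of populations is $L^1$ convergence of their artanh values. Both half-steps now have the same form. If $X$ was updated last, a member of the other population with type $s$ and value $Y$ moves to

$$Y'=E_X\{(1+\sigma su)\,(X\oplus Y\ominus m_Y)\}, \tag{6}$$

where $u$ is the type of $X$ and $m_Y=EY$.

For a population $Z$, we use the following quantities.

- $m_Z=EZ$ and $\Delta_Z=E(sZ)$. The type means are $m_Z\pm\Delta_Z$.
- $e_Z$ and $v_Z$ are the mean absolute and mean squared deviations from the type means.
- $G_Z$ is the mean absolute difference in $\operatorname{artanh}Z$ between two independent members of the same type.
- $S_Z=E|Z-Z^*|$ is the *asymmetry*, where $Z^*(s,i)=-Z(-s,i)$.

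These satisfy $v_Z/2\le e_Z\le G_Z$ and $2|m_Z|\le S_Z\le2|m_Z|+2e_Z$. A state is *symmetric* if both asymmetries vanish. Recursion (6) preserves symmetry.

We need two elementary estimates:

$$|x\oplus y-x_0\oplus y_0|\le\frac{2(|x-x_0|+|y-y_0|)}{1+x_0y_0}, \tag{7}$$

$$x\oplus y=x\oplus y_0+\frac{(1-x^2)(y-y_0)}{(1+xy_0)^2}+O\big(|x|(y-y_0)^2\big)\quad\text{if }|y_0|\le\tfrac12. \tag{8}$$

For (7), the difference times $1+x_0y_0$ equals $(x+y-x_0-y_0)+(x\oplus y)(x_0y_0-xy)$. For (8), use $(1-x^2)/(1+xy)\le2$ and
$$x\oplus y-x\oplus y_0=\frac{(1-x^2)(y-y_0)}{(1+xy)(1+xy_0)}.$$

**Lemma 4.** *On each type, $\operatorname{artanh}Y'$ is an increasing, 1-Lipschitz function of $\operatorname{artanh}Y$. Moreover $G_Y-G_{Y'}\ge c\operatorname{Var}(X)\,e_{Y'}$. If $|m_Y|\le1/2$, this also holds with $e_Y$ in place of $e_{Y'}$.*

*Proof.* Fix the type $s$, and let $\bar E$ average over $X$ with weight $1+\sigma su$. Put $y=Y\ominus m_Y$, $\zeta=\operatorname{artanh}y$ and $y'=\bar E(X\oplus y)$. Let $W$ be the variance of $X\oplus y$ under $\bar E$. Then $dy'/d\zeta=1-y'^2-W>0$, so
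$$\frac{d\operatorname{artanh}y'}{d\zeta}=1-\frac W{1-y'^2}\in(0,1].$$

Let $w=1/(1+Xy)\ge1/2$. For an independent copy $X_1$,
$$W=\tfrac12(1-y^2)^2\,\bar E\{(X-X_1)^2w^2w_1^2\}\ge\tfrac{1-\sigma}8(1-y^2)^2(\bar Ew)^2\operatorname{Var}X .$$
One of the two functions $(1\pm X)w$ is at most $2$, and the other is at most $2w$. Therefore
$$1-y'^2=(1-y^2)\,\bar E\{(1+X)w\}\,\bar E\{(1-X)w\}\le4(1-y^2)\bar Ew .$$
Combining the two displays,
$$\frac W{1-y'^2}\ge c\operatorname{Var}(X)(1-y^2)\bar Ew\ge c\operatorname{Var}(X)\max\{1-y^2,1-y'^2\}.$$
The maximum bounds both $dy/d\zeta$ and $dy'/d\zeta$. Integrate in $\zeta$ between two members of the same type, and average over pairs. For the last claim, $Y\mapsto Y\ominus m_Y$ has derivative bounded below when $|m_Y|\le1/2$. □

The next lemma handles the saddle. Let $f_0=E(F\log F)$, the loss when $Q\equiv1$. A *cycle* updates $Y$ and then $X$.

**Lemma 5.** *Let $X_*$ satisfy $S_{X_*}=\Delta_{X_*}=0$, and consider a sequence of initial states converging to $(X_*,0)$. There are times $T^\dagger\le\infty$, one for each run, such that the largest asymmetry up to $T^\dagger$ tends to zero. If $T^\dagger$ is finite infinitely often, a subsequence of the states at $T^\dagger$ converges to a symmetric state whose loss is below $f_0$ after one more cycle.*

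*Proof.* Here $o(1)$ refers to the sequence of runs and is uniform in time. Write
$$\omega=(\Delta_X,\Delta_Y),\qquad \mu=|m_X-m_Y|,\qquad S=S_X,\qquad \kappa=1-EX_*^2\in(0,1].$$
Let $G=o(1)$ be the initial value of $G_Y$. By Lemma 4 it bounds all later values. For small $r$, consider the region
$$E|X-X_*|\le r,\qquad |m_Y|\le r,\qquad|\Delta_Y|\le r,$$
and assume $G\le r$. Implied constants do not depend on $r$.

STEP 1 (one cycle). Put
$$\mathcal E=(S+G)|\omega|+r\mu+(v_Y+v_{Y'})e_X .$$
In (6), apply (8) with $x=X\ominus m_Y$ and $y_0=m_Y+s\Delta_Y$. The linear term has mean zero on each type. The mean remainder is $O(v_Y(e_X+|\Delta_X|+\mu))=O(\mathcal E)$. Also $y_0\ominus m_Y=s\Delta_Y+O(|m_Y\Delta_Y|)=s\Delta_Y+O(\mathcal E)$. So the mean of $Y'$ on type $s$ is
$$m_X+s\sigma\Delta_X+s\Delta_YI_s+O(\mathcal E),\qquad I_s=E\frac{(1+\sigma su)(1-X^2)}{1+sX\Delta_Y}.$$
Replacing $X$ by $X^*$ exchanges $I_+$ and $I_-$. Hence $|I_+-I_-|\lesssim S$, and $I_\pm=\kappa+O(r)$. It follows that
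$$m_{Y'}=m_X+O(\mathcal E),\qquad\Delta_{Y'}=\sigma\Delta_X+\kappa\Delta_Y+O(r|\omega|+\mathcal E).$$

Apply (8) in the same way to the next half-step, expanding $Y'$ around its type means. With an error of $O(\mathcal E)$ in $L^1$,
$$X'=X+\Delta_{Y'}J(u,X),\qquad J(u,x)=\frac{(1-x^2)(\sigma u-x\Delta_{Y'})}{1-x^2\Delta_{Y'}^2}.$$
The function $J$ is Lipschitz in $x$, and $J(-u,-x)=-J(u,x)$. So both the mean and the asymmetry of $J(u,X)$ are $O(S)$, while $E(uJ)=\sigma\kappa+O(r)$. We obtain

$$S'\le S+C\mathcal E,\qquad\mu'\lesssim\mathcal E,\qquad E|X'-X|\lesssim|\omega|+\mathcal E, \tag{9}$$

$$|\omega'-\Omega\omega|\lesssim r|\omega|+\mathcal E,\qquad\Omega=\begin{pmatrix}1+\sigma^2\kappa&\sigma\kappa^2\\ \sigma&\kappa\end{pmatrix}. \tag{10}$$

The characteristic polynomial of $\Omega$ equals $\kappa$ at $0$ and $-\sigma^2\kappa$ at $1$. So one eigenvalue lies in $(0,1)$ and the other exceeds $1$.

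STEP 2 (summation). Suppose states $0,\dots,T$ lie in the region and satisfy $|\omega_n|\le\delta$. We claim that
$$\sum_{n\le T}(v_{Y_n}+v_{Y_{n+1}})e_{X_n}=o(1).$$
If $X_*\ne0$, take $r$ small enough that $\operatorname{Var}X_n$ is bounded below. Lemma 4 then gives $\sum_{n\le T+1}e_{Y_n}\lesssim G$. If $X_*=0$, apply Lemma 4 to the updates of $X$. It gives $\sum_{n\le T}v_{Y_{n+1}}(e_{X_n}+e_{X_{n+1}})\lesssim G_{X_0}=o(1)$, and the remaining term $v_{Y_0}e_{X_0}$ is $o(1)$.

For small $r$, the bound $\mu_{n+1}\lesssim\mathcal E_n$ lets us absorb the terms $r\mu_n$. Thus

$$\sum_{n\le T}\mathcal E_n\le o(1)+2\sum_{n\le T}(S_n+G)|\omega_n|\le o(1)+6r\sum_{n\le T}|\omega_n|. \tag{11}$$

In an eigenbasis of $\Omega$, solve (10) forward for the stable coordinate and backward for the unstable one. Summing the geometric series gives
$$\sum_{n\le T}|\omega_n|\lesssim|\omega_0|+|\omega_T|+\sum_{n\le T}(r|\omega_n|+\mathcal E_n).$$
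By (11), for small $r$ this implies $\sum_{n\le T}|\omega_n|\lesssim\delta+o(1)$.

Now fix $\delta$ small relative to $r$. By (9)–(11), state $T+1$ also lies in the region. By induction, the run stays there up to and including the first time $T^\dagger$ at which $|\omega|>\delta$. For $T<T^\dagger$, (9) and (11) give
$$S_{T+1}+G\le o(1)+C\sum_{n\le T}(S_n+G)|\omega_n| .$$
Gronwall's inequality yields $S_n=o(1)$ up to $T^\dagger$. Then $\mu_n=o(1)$ by (9) and (11), and so $S_{Y_n}=o(1)$.

STEP 3 (exit). On each type, the artanh values at $T^\dagger$ are a 1-Lipschitz function of the initial ones. These functions are bounded at zero, because the type means at $T^\dagger$ are $O(r)$ and the initial states converge. The Arzelà–Ascoli theorem and dominated convergence give a convergent subsequence of exit states.

The limit lies in the region, is symmetric, and has $G_Y=0$, $|\omega|\ge\delta$ and $f\le f_0$. For this state (10) holds with $\mathcal E=0$. Since $\Omega-I$ is invertible and $r$ is small, $\omega'\ne\omega$. A symmetric state with $g=h=0$ is fixed, so (4) is strictly positive in one of the next two half-steps. □

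Call a state *exact* if both populations are constant on types and $Q=F$. By definition its values lie in the open interval $(-1,1)$.

**Lemma 6.** *A symmetric state with $f<f_0$ converges to a symmetric exact state.*

*Proof.* Constants may depend on the state. Write the successively updated populations as $sz_n(i)$. Let $\Delta_n=Ez_n$ and $e_n=E|z_n-\Delta_n|$. Then $z_{n+1}=E_{z_n}\Phi(z_n,z_{n-1})$, where
$$\Phi(x,y)=\tfrac{1+\sigma}2(y\oplus x)+\tfrac{1-\sigma}2(y\ominus x)=y+\frac{(1-y^2)x(\sigma-xy)}{1-x^2y^2}.$$
By Jensen's inequality,
$$f_0-f\le\tfrac12\sum_\pm(1\pm\sigma)\log(1\pm\Delta_n\Delta_{n-1}).$$
The left side is bounded away from zero, so $c\le\Delta_n\Delta_{n-1}\le1-c$. After relabeling the topics, all $\Delta_n\ge c$. The variances are then bounded below, and Lemma 4 gives $\sum e_n<\infty$.

By (7), $\Delta_{n+1}=\Phi(\Delta_n,\Delta_{n-1})+O(e_n+e_{n-1})$. The residual $r_n=\sigma-\Delta_n\Delta_{n-1}$ therefore satisfies
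$$r_{n+1}=\frac{1-\Delta_n^2}{1-\Delta_n^2\Delta_{n-1}^2}\,r_n+O(e_n+e_{n-1}).$$
The multiplier lies in $[0,\,1-c^2(1-\Delta_{n-1}^2)]$. One of any two consecutive $\Delta$'s is at most $\sqrt{1-c}$, so $\sum|r_n|<\infty$. Hence the even and odd subsequences of $\Delta_n$ converge, and their limits have product $\sigma$.

Suppose one limit is $1$. Along that subsequence, follow a median $y_n$ of $z_n$. It remains a median because the updates are increasing, and $|y_n-\Delta_n|\le e_n$. For $y>0$ the function $\Phi(\cdot,y)$ is concave. So eventually $y_{n+1}\le\Phi(\Delta_n,y_{n-1})$, which gives
$$1-y_{n+1}\ge(1-y_{n-1})(1-C|r_n|-Ce_{n-1}).$$
The corrections are summable, which contradicts $y_n\to1$.

Both populations thus converge in probability to interior type constants. By Lemma 4, artanh distances from the median never increase. Dominated convergence completes the proof. □

**Lemma 7.** *Let $(X_*,Y_*)$ be exact. As the initial state tends to it, $\sup_n(E|X_n-X_*|+E|Y_n-Y_*|)\to0$.*

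*Proof.* A state that is constant on types is a vector $w\in(-1,1)^4$, and one iteration is a smooth map $\Psi$. Near the exact state $w_*$, the $2\times2$ matrices $\phi$ and $\psi$ are invertible, since $F$ has rank two. Hence $|g|^2\gtrsim|R|^2\gtrsim f$, and (4) gives
$$\sqrt{f(\Psi w)}\le(1-c)\sqrt{f(w)} .$$
Also $(\bar a-\bar\theta)\cdot\psi_d=E_tQ-1$, so $\bar a-\bar\theta=O(|R|)$. It follows that $|\Psi w-w|\lesssim|R|\lesssim\sqrt{f(w)}$. The function $\sqrt f$ is locally Lipschitz, because $f$ is smooth and non-negative.

For a general run, let $w_n$ collect the type means and put $e_n=e_{X_n}+e_{Y_n}$. While $w_n$ stays near $w_*$, (7) gives $w_{n+1}=\Psi w_n+O(e_n)$, and Lemma 4 gives $\sum e_n\lesssim G_{X_0}+G_{Y_0}$. Summing the contraction,
$$\sum|w_{n+1}-w_n|\lesssim\sum\big(\sqrt{f(w_n)}+e_n\big)\lesssim\sqrt{f(w_0)}+G_{X_0}+G_{Y_0}.$$
The right side tends to zero. So $w_n$ never leaves the neighborhood, and the claim follows. □

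**Proof of Theorem 1.**

*Part (i).* Take the topics $(1+u_t/3)/V$ and $(1-u_t)/V$. Give composition $(1,0)$ to documents of type $+1$ and $(1/2,1/2)$ to the others. This factorization is exact and has $\lambda=1/2$. Reversing the types gives $-1/2$. No factorization has $|\lambda|>1/2$.

*Part (ii).* The law of each population in the infinite start is invariant under a sign change and is the same on both types. So we may represent this start by a symmetric state. On its orbit the weight in (6) can be dropped, and the update is an odd function of $Y$. These properties therefore persist.

By Lemma 4, $Y'$ has the sign of $Y$ and $|Y'|\le|Y|$. The orbit thus converges, by dominated convergence, and its limit is a fixed point by Lemma 3. At that limit, Lemma 4 forces one population to vanish. After a shift by one half-step if needed, the limit has the form $(X_*,0)$ required in Lemma 5.

Take any sequence of starts converging to the infinite start. We claim that the largest asymmetry over the whole run tends to zero. It suffices to show that every subsequence has a further subsequence with this property.

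1. By Lemma 3, the runs follow the symmetric orbit with vanishing error up to times that tend to infinity slowly enough. At those times their states converge to $(X_*,0)$.
2. Lemma 5 controls the asymmetry until $T^\dagger$. If $T^\dagger=\infty$ along a subsequence, we are done.
3. Otherwise, pass to a subsequence whose exit states converge. By Lemmas 5 and 6, the orbit of the limit is symmetric and tends to a symmetric exact state. The runs follow this orbit for a time tending to infinity, so they approach that exact state.
4. Lemma 7 controls all remaining times.

This proves the claim.

The output compositions are $\bar a\theta_d/\bar\theta$. If $Y$ is the document population, then $H_d=(1+Y_d^2)/2+O(S_X+S_Y)$ when the asymmetries are small. Since $|E(sY^2)|\le S_Y$, the claim gives $\sup_n|\lambda^n|\to0$. So there is $\delta>0$ such that every start within $\delta$ of the infinite start has $\sup_n|\lambda^n|\le\epsilon$. Lemma 3 and a union bound finish the proof.

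*Part (iii).* In the topics of part (i), increase both slopes, $1/3$ and $-1$, slightly. This gives a positive exact factorization with $\lambda>1/2-\epsilon/2$. By Lemmas 3 and 7, there is $\delta>0$, independent of $V$ and $D$, with the following property. If the start is entrywise within a factor $e^{\pm\delta}$ of this factorization, then $\lambda^n>1/2-\epsilon$ for all $n$.

Such a start occurs whenever each of the $2(V+D)$ raw entries falls in a prescribed interval. Only finitely many intervals are involved, each has positive probability, and none depends on $V$ or $D$. The event therefore has probability at least $e^{-C(V+D)}$. The other endpoint is symmetric, and enlarging $C$ gives the result. □

## A.3 Proof of Theorem 2

We first study a corpus with no signal. Put $L=-\sum_k\bar a_kE\log(\theta_k/\bar\theta_k)$ and $\mathcal V=E\|\theta-\bar\theta\|^2$. Each summand of $L$ is non-negative.

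**Lemma 8.** *Let $F\equiv1$ and $v>0$. There are $\ell,C>0$, depending only on $K$ and $v$, with the following property. If a state has $E(aa^\top)\succeq vI$, $\min_k\bar\theta_k\ge v$ and $L_0\le\ell$, then*
$$\sum_n\mathcal V_n+\sum_n\sup\|a^{n+1}-a^n\|\le CL_0.$$

*Proof.* Argue by induction, assuming that the first two conditions hold with $v/2$ and that $L_n\le2L_0$. Since $\psi=\theta/\bar\theta$ is bounded and has mean one, $\mathcal V_n\lesssim L_n$.

We have $\theta_k'=\bar a_k\psi_kE_t(\phi_k/Q)$ and $\sum_k\bar a_k\phi_k=1$. Jensen's inequality under the weight $\phi_k$ gives

$$\sum_k\bar a_k\log(\theta_k'/\bar a_k)\ge\sum_k\bar a_k\log\psi_k-E_t\log Q. \tag{12}$$

Average over documents, and use $\sum_k\bar a_k\log(\bar a_k/\bar\theta_k')\ge0$, to obtain

$$-\sum_k\bar a_kE\log\psi_k'\le L_n-f. \tag{13}$$

The function $Q=a\cdot\psi$ is bounded and has mean one. Hence
$$f\gtrsim E(Q-1)^2=E\{a\cdot(\psi-1)\}^2\gtrsim\mathcal V_n .$$

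The map $\theta\mapsto[a\theta/\bar\theta]$ is bounded and has bounded second derivatives near $\bar\theta$, uniformly in $a$. Its first-order remainder is therefore $O(\|\theta-\bar\theta\|^2)$ everywhere. So $\bar\theta'=\bar a+O(\mathcal V_n)$, and (13) gives $\mathcal V_{n+1}\lesssim L_n$. The same expansion in the next half-step gives $a'=a+O(\mathcal V_n+\mathcal V_{n+1})$, uniformly over terms. Replacing $\bar a$ by $\bar a'$ in (13),
$$L_{n+1}\le L_n-c\mathcal V_n+CL_n(\mathcal V_n+\mathcal V_{n+1}).$$
For small $\ell$, summation gives $L_{n+1}+\frac c2\sum_{j\le n}\mathcal V_j\le2L_0$. The total movement of $a$ is thus $O(L_0)$, which closes the induction. □

In the next two lemmas, constants may depend on $V,D,K$. Define
$$\gamma^2=\sum_k\pi_k\{E_d(\psi_kg_k^2)+E_t(\phi_kh_k^2)\}.$$

The following length bound adapts the "talweg" argument of Kurdyka (1998) and Bolte et al. (2010). Josz (2023) gives a discrete version for gradient descent. We use two facts about sets defined by first-order formulas in real polynomials and the exponential (Wilkie, 1996; van den Dries, 1998).

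- A definable family of non-empty sets has a definable selection.
- In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals, on which the function is $C^1$ and monotone.

**Lemma 9.** *There are $f_1,C>0$ such that, for all $\widehat P$ close to the uniform matrix, any positive run that starts with $f\le f_1$ satisfies $\sum\gamma\le C$. The sum is over all half-steps.*

*Proof.* Let $\mathcal M$ be the set of positive arrays $q_{tdk}=A_{tk}\Theta_{kd}$ with $f\le f_1$. Choose $f_1$ so that $|R|\le1/10$ on $\mathcal M$. Then $\mathcal M$ is bounded.

Along a $C^1$ curve in $\mathcal M$, let $x_k$ and $y_k$ be the derivatives of $\log\phi_k$ and $\log(\pi_k\psi_k)$. Since $E_t(\phi_kx_k)=0$, Cauchy–Schwarz gives
$$|\dot f|=\Big|\sum_k\pi_k\{E_t(\phi_kh_kx_k)+E_d(\psi_kg_ky_k)\}\Big|\le\gamma\Big(\sum_kE\,q_k(x_k+y_k)^2\Big)^{1/2}=2\gamma\,\Big\|\frac{d\sqrt q}{dv}\Big\|,$$
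where $v$ is the curve parameter.

For each attained value $v$ of $f$, let $\Gamma(v)$ be the infimum of $\gamma$ on $\{f=v\}$. Select $q(v)$ in this level set with $\gamma<\Gamma(v)+\tau$, definably in $(v,\tau,\widehat P)$. The coordinates of $\sqrt{q(v)}$ are bounded and have boundedly many monotone $C^1$ pieces. The total length of these pieces is therefore bounded, uniformly in $\tau$ and $\widehat P$. Since $\dot f=1$ on them, letting $\tau\downarrow0$ gives

$$\int dv/\Gamma(v)\le C. \tag{14}$$

Now interpolate a $\Theta$-step linearly. The loss is convex along the segment, so the segment stays in $\mathcal M$. Let $\gamma_g^2$ be the part of $\gamma^2$ involving $g$, evaluated at the start. Along the segment:

- $Q$, $R$ and $g$ change by $O(\gamma_g)$;
- $h_k$ changes by $O(\gamma_g+E_d(\psi_k|g_k|))$, and $\sqrt{\pi_k}\,E_d(\psi_k|g_k|)\le\gamma_g$;
- the weights $\pi\psi$ and $\pi\phi$ change by factors in $[0.9,1.1]$.

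The same estimates hold for a $B$-step with the roles exchanged.

Consider two consecutive half-steps from a state with value $\gamma$. By these estimates and (4), the loss falls by at least $c\gamma^2$. They also show that $\Gamma(v)\le C\gamma$ at every loss value $v$ passed on the way. So the integral of $1/\Gamma$ over these values is at least $c\gamma$. Sum over half-steps and use (14). □

**Lemma 10.** *Let $(\pi_*,\phi_*,\psi_*)$ be positive, with $\psi_*\equiv1$ and $Q\equiv1$. For every $\epsilon>0$ there is $\delta>0$ with the following property. Suppose $\max|V\widehat P_{td}-1|\le\delta$, and after some iteration $(\pi,\phi,\psi)$ is within $\delta$ of this triple. Then $|\lambda^n|\le\epsilon$ from that iteration on.*

*Proof.* Rescaling a column of $B$ and the matching row of $\Theta$ does not affect the outputs, so take $b_k=1$ initially. The loss is $O(\delta^2)$ and decreases. Hence $R$, $Q-1$, $g$, $h$ and $\gamma$ are $O(\delta)$ at all later times, and Lemma 9 applies.

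Assume for now that all entries of $A$ and $\Theta$ stay in $[1/\Lambda,\Lambda]$. Then $|g|+|h|\lesssim\gamma$. Constants in Steps 1 and 2 may depend on $\Lambda$.

STEP 1 (compositions stay close). Put
$$Y_d=\psi_d-1,\qquad r=\max|Y_{dk}|,\qquad \Sigma=E_d(YY^\top),\qquad \Pi=\operatorname{diag}(\pi).$$
Let $W=\operatorname{tr}\{(\Sigma\Pi)^2\}$, which is comparable to $r^4$. A $B$-step changes $W$ only through $\pi$, hence by $O(r^4\gamma)$.

A $\Theta$-step gives $Y'-Y=g-\mu+O((r+\delta)\gamma)$, where $\mu_k=E(R\phi_k\psi_k)$. Since $E_dY=0$, expanding the quartic gives
$$W'-W=4E_t\{(E_dRY)^\top\Pi\Sigma\Pi\phi_t\}+O\big((r^4+\delta r^2+\delta^3)\gamma\big).$$
Here $\Sigma\Pi\phi_t=E_d\{Y(Q-1)\}=O(\delta r)$. After the previous $\Theta$-step, the constant $1$ is a convex combination of the functions $\psi_k$. So $E_dR$ is a convex combination of the $h_k$, and $E_d(RY_k)=h_k-E_dR=O(\gamma)$.

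Using $\delta r\le r^4+\delta^{4/3}$, every half-step satisfies
$$|W'-W|\lesssim(W+\delta^{4/3})\gamma .$$
Lemma 9 and Gronwall's inequality give $r\lesssim\delta^{1/3}$ throughout.

STEP 2 (geometric means are almost conserved). A $B$-step changes $E_t\log A_{tk}$ by $E_d(\psi_kE_tR)+O(\delta\gamma)$. Let $\pi^-$ be the value of $\pi$ after the previous $B$-step. Then $\sum_j\pi_j^-\phi_j=1$, so $E_tR=\sum_j\pi_j^-g_j$. A $\Theta$-step has just been taken, so
$$\sum_j\pi_j\psi_jg_j=E_t(F-Q)=0.$$
Subtracting gives $E_tR=O((r+\delta)\gamma)$. The total change in $E_t\log A_{tk}$ is therefore $O(\delta^{1/3})$.

STEP 3 (the factors stay balanced). One iteration multiplies $c_k$ by $1+\mu_k$, and then $b_k$ by $1+\mu_k'$, where $\mu_k'=E(R'\phi_k\psi_k')$. By the estimates in Lemma 9,
$$|\mu_k'-\mu_k|\le\max|R'-R|+\max|R|\;E_d|\psi_k'-\psi_k|\le(C_0+C_\Lambda\delta)\gamma,$$
with $C_0$ independent of $\Lambda$. For small $\delta$, Lemma 9 then bounds $|\log(b_k/c_k)|$ independently of $\Lambda$.

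Since $b_kc_k\le1$, this bounds $b_k$, and hence the entries of $A$, from above. Step 2 then bounds those entries from below. So $b_k$, $c_k$ and $\Theta_{kd}=c_k(1+Y_{dk})$ are bounded on both sides. All entries therefore lie in $[1/\Lambda_0,\Lambda_0]$, with $\Lambda_0$ independent of $\Lambda$.

Take $\Lambda=2\Lambda_0$, and then $\delta$ small. A half-step changes an entry by at most 10%, so the provisional bound holds forever by induction. By Step 1, the output compositions differ across documents by $O(\delta^{1/3})$, which gives $|\lambda^n|\le\epsilon$. □

**Proof of Theorem 2.**

*Part (i).* Recursion (3) is exchangeable in the topics, so all means equal $1/K$. By (13), its losses are summable. By (12) and $E_tQ=1$, the non-negative function $-\sum_k\log(K\theta_k^n)$ is pointwise non-increasing in $n$.

The eigenvalues of $E(aa^\top)$ are $1/K$ and $E\|a-\bar a\|^2/(K-1)$. By term dominance, they are bounded below along a subsequence. On that subsequence $\mathcal V_n\lesssim f\to0$, and dominated convergence gives $L_n\to0$. So the hypotheses of Lemma 8 hold strictly at some fixed time.

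By Lemma 3, they also hold at that time for a random finite start run on the uniform matrix, outside an event of probability $Ce^{-c\min\{V,D\}}$. For such a start, $\sum\mathcal V_n<\infty$, so $\psi\to1$ in every document. The expansion in Lemma 8 then applies to ratios, giving $a'_{tk}/a_{tk}=1+O(\mathcal V_n+\mathcal V_{n+1})$ for large $n$. The run therefore converges to a positive triple of the form required in Lemma 10.

Choose a compact set of these good starts, losing at most $e^{-\min\{V,D\}}$ in probability. For each start in it, the run on the uniform matrix eventually comes within $\delta/2$ of its limit, where $\delta$ is given by Lemma 10. A finite number of iterations is continuous in the start and in $\widehat P$. So Lemma 10 applies on a product neighborhood of that start and the uniform matrix. A finite subcover gives a common $\delta$ and $n_0$.

*Part (ii).* Let $z_+$ be a positive probability vector near a vertex, and let $z_-$ be the uniform vector. Extend them to a basis of probability vectors. Let $U$ be the linear map that exchanges $z_+$ and $z_-$ and fixes the other basis vectors. Its columns sum to one.

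Choose a positive, column stochastic $\Theta_0$ of rank $K$ whose column $d$ is very close to $z_{s_d}$. Choose a column stochastic $B_0$ of rank $K$ very close to the uniform matrix. Then $(B_0,\Theta_0)$ and $(B_0U^{-1},U\Theta_0)$ are positive, column stochastic factorizations of the same matrix $P_0$. Their coefficients can be made arbitrarily close to $\pm(1-1/K)$, with $P_0$ arbitrarily close to uniform.

Let $\widehat P\to P_0$, and let $P^\dagger$ be the product of any pair in $\mathrm{NMF}(\widehat P)$. Its divergence from $\widehat P$ is no larger than that of $P_0$, so $P^\dagger\to P_0$. Using pseudoinverses, put $B=P^\dagger\Theta_0^+$ and $\Theta=B^+P^\dagger$. These matrices converge to $B_0$ and $\Theta_0$, so they are eventually positive and of rank $K$. Since $P^\dagger$ has rank at most $K$, we then have $B\Theta=P^\dagger$. Their columns sum to one because $\mathbf 1^\top\Theta_0^+=\mathbf 1^\top\Theta_0\Theta_0^+=\mathbf 1^\top$. Thus $(B,\Theta)\in\mathrm{NMF}(\widehat P)$. The same argument applies to the second factorization.

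*Dirichlet starts.* Fix $\eta$ and let $\alpha\to\infty$. Then $L_0\to0$, while $E(aa^\top)$ is fixed and positive definite. For large $\alpha$, Lemma 8 keeps the variance of $a^n$ away from zero.

Now fix $\alpha$ and let $\eta\to0$. The law of $a^0$ tends to the uniform law on the vertices, so $\theta^1$ tends pointwise to the uniform vector. By the pointwise monotonicity above and dominated convergence, $L_1\to0$. Also $a^1=a^0+O(\mathcal V_1)$. For small $\eta$, Lemma 8 applies at time one and again keeps the variance of $a^n$ away from zero. □
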